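\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=0.95in,height=8.6in]{geometry}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\tP{\tilde{\mathbb{P}}}
\newcommand\tE{\tilde{\mathbb{E}}}
\newcommand\Fy{\mathcal{F}^Y}
\newcommand\cG{\mathcal{G}}
\newcommand\cD{\mathcal{D}}
\newcommand\cI{\mathcal{I}}
\newcommand\cH{\mathcal{H}}
\newcommand\cE{\mathcal{E}}
\newcommand\cP{\mathcal{P}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\ee{\mathsf{e}}
\newcommand\Dt{\Delta t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{The Sample Complexity of Optimal Stopping Under Partial Information}
\author{Claude}
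\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller sees a hidden signal through a bounded drift in Brownian noise and must stop before a fixed horizon. She does not know the dynamics, but has $N$ independent records of the observations and of the hidden factor in her reward. We determine how her minimax regret decays when the dimension of the signal is unrestricted. For diffusions with bounded Lipschitz coefficients, a sensor with bounded second derivatives and a regular reward, the answer is governed by the largest permitted correlation $\theta$ between signal noise and observation noise. The regret is $N^{-1/3+o(1)}$ for $\theta=0$, it is $\exp(-\Theta(\sqrt{|\log\theta|\log N}))$ for $0<\theta<1$, and it is $(\log N)^{-\Theta(1)}$ for $\theta=1$. When the noise is independent and the drift is any bounded It\^o process with bounded coefficients, we also find the exact second-order term of the log-regret, and of the logarithm of the number of basis functions that the unnormalized filter requires. The bounds count paths and basis functions, not running time.
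\end{abstract}

\keywords{optimal stopping, nonlinear filtering, regression Monte Carlo, Wiener chaos, minimax regret}
\maketitle

\section{Introduction}

Consider a signal $X$ in $\R^d$ and an observation $Y$ in $\R^m$ that evolve on $[0,T]$ according to
\begin{align}
dX_t&=b(t,X_t)\,dt+\alpha(t,X_t)\,dU_t+\sigma(t,X_t)\,dW_t,\label{eq:X}\\
dY_t&=H_t\,dt+dU_t,\qquad Y_0=0,\label{eq:Y}
\end{align}
where $H_t=h(t,X_t)$ and $U,W$ are independent Wiener processes. The reward $R_t$ may depend on both $X$ and $Y$, but the controller may use only the filtration $\Fy$ of $Y$. Her problem is
\begin{equation}\label{eq:V}
V=\sup\{J(\tau):\ \tau\le T\text{ an $\Fy$-stopping time}\},\qquad J(\tau)=\E[R_\tau].
\end{equation}

The state variable of \eqref{eq:V} is the conditional law of $X_t$, which is infinite-dimensional. Ludkovski \cite{Lud} approximated it by particles and then applied the regression method of Longstaff and Schwartz \cite{LS}. He observed that Egloff's Vapnik--Chervonenkis analysis \cite{Egl} gives nothing useful for such a state, and left open how the number of paths should relate to the number of basis functions. Behind this lies a question that does not refer to any one scheme: if sample paths are our only access to the model, how many are needed to stop almost optimally?

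Three lines of work bear on this question. (A) When the model is known, one can \emph{approximate the filter} by quantization \cite{PRS} or by particles \cite{Lud,DHW,BEHZ}. The stopping problem can then be handled by nested simulation, at a cost that depends on the dimension only through the simulator \cite{CG}. These methods need the coefficients, or the ability to sample conditionally on a history. (B) One can \emph{learn a rule from data}. Minimax rates are known for fully observed scalar diffusions \cite{CDS}, and rules based on path signatures approximate the optimum in great generality \cite{BHRS}. (C) One can \emph{expand in Wiener chaos}. This was done for the filter of a known model in \cite{LMR,Lot}. Closest to our work, Delaigle and Meister \cite{DM} estimate by an orthogonal series the Wiener density of a random function plus independent Brownian noise. They obtain polynomial rates, and the exact rate for their class is left open.

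In this paper we answer the question for signals of unrestricted dimension. Let $\cR_N$ be the smallest worst-case regret $V-\E J(\hat\tau)$ of a rule $\hat\tau$ built from $N$ paths. We fix $T$ and $m$, and bound the coefficients, their Lipschitz constants and the Hessian of $h$. The reward is a known functional of $Y$ times a bounded hidden factor that is recorded afterwards, and is regular in time. (Section \ref{sec:problem} gives the precise conditions.) Let $\theta$ bound the instantaneous correlation between $X$ and $U$. Theorems \ref{thm:upper}--\ref{thm:lowdiff} give three regimes:
\[
\begin{array}{c|c|c}
 &\cR_N&\text{paths needed for regret }\epsilon\\ \hline
\theta=0&N^{-1/3+o(1)}&\epsilon^{-3+o(1)}\\
0<\theta<1&\exp\bigl(-\Theta(\sqrt{|\log\theta|\log N})\bigr)&\exp\bigl(\Theta(\log^2\epsilon/|\log\theta|)\bigr)\\
\theta=1&(\log N)^{-\Theta(1)}&\exp\bigl(\epsilon^{-\Theta(1)}\bigr)
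\end{array}
\]
With independent noise there is thus no curse of dimensionality. The exponent is that of Lipschitz regression in one real variable, and the worst signal is hardly more difficult than a single hidden coin toss. On the other hand, any fixed positive correlation rules out a sample size polynomial in $1/\epsilon$, and even one polynomial in $d$ and $1/\epsilon$ together.

With independent noise the Markov structure is not needed. Let $H$ be any bounded It\^o process, independent of $U$, with bounded drift and volatility at most $v$. Put $c_*=mvT/\pi$. For this class, Theorems \ref{thm:upper} and \ref{thm:lowito} show that
\begin{equation}\label{eq:sharp}
\cR_N=N^{-1/3}\exp\Bigl\{\bigl(\tfrac23+o(1)\bigr)\sqrt{\tfrac13c_*\log N}\Bigr\}.
\end{equation}
They also show that the least number of model-independent basis functions that reproduce every such unnormalized filter to accuracy $\kappa$ is
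\begin{equation}\label{eq:width}
r(\kappa)=\kappa^{-1}\exp\Bigl\{(2+o(1))\sqrt{c_*\log(1/\kappa)}\Bigr\}.
\end{equation}
The rate \eqref{eq:sharp} is attained with $N^{1/3+o(1)}$ basis functions.

Our algorithm differs from that of \cite{Lud} in what is regressed. A continuation value is a nonlinear function of the filter. The reward under the reference measure is a linear one, and under that measure the law of $Y$ is known. We therefore spend the data on the reward alone, and the backward recursion adds no statistical error. We prove no rate for the scheme of \cite{Lud} itself, and we do not bound the running time of the recursion.

\begin{rem}
Several ingredients have precedents. The series estimator is of the kind used in \cite{DM}. Geometric decay of the chaos expansion under correlated noise appears in \cite{Lot}; we give a proof with dimension-free constants. Hermite perturbations of a Gaussian mixing law give lower bounds in finite dimensions \cite{KG}. The form of \eqref{eq:width} is that of Oppenheim's count of unordered factorizations \cite{Opp}, and Lemma \ref{lem:count} is a count of that kind. The main new tool is a single operator that dominates the likelihoods of all It\^o signals at once (Lemmas \ref{lem:block} and \ref{lem:trace}).
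\end{rem}

Section \ref{sec:problem} defines the model classes and Section \ref{sec:algo} the algorithm. Section \ref{sec:errors} proves the upper bounds, and Section \ref{sec:examples} builds the examples that give the lower bounds. Section \ref{sec:jumps} treats signals with jumps, and Section \ref{sec:concl} lists open questions.

\subsection{Applications}
The following are versions, with bounded drift, of the problems that motivate \cite{Lud}.

\subsubsection*{American options with a hidden convenience yield}
Here $Y$ is a log-price and the put payoff depends on $Y$ alone, so price histories are all the data required. Whether price shocks are correlated with yield shocks decides which line of the table applies.

\subsubsection*{Investment timing}
The profit $Y_t\,z(X_t)$ involves a multiplier $z(X_t)$ that is unknown at launch but can be measured in hindsight. Nothing else about $X$ has to be recorded.

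\subsubsection*{Machine replacement}
Quality is a hidden Markov chain with bounded jump rate, independent of the noise in revenues. By Section \ref{sec:jumps}, the number of states does not affect the regret bound.

\section{Optimization Problem}\label{sec:problem}

\subsection{Notation}
\begin{itemize}
\item $\tP$ is the reference measure, under which $Y$ is a Wiener process. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Fy_T,\tP)$, and $\|Z\|_2=(\E Z^2)^{1/2}$.
\item $|\cdot|$ denotes Euclidean and Hilbert--Schmidt norms, and $L^2$ norms of deterministic kernels. The unit vectors of $\R^m$ are $\ee_1,\dots,\ee_m$.
\item $I_k(u)$ is the multiple Wiener integral of a kernel $u$ in $k$ time variables, so $\|I_k(u)\|^2\le k!\,|u|^2$. The sum of the chaoses of order at most $n$ is $\cP_n$, and $P_n$ is the projection onto it.
\item $\cE(g)=\exp(\int g\cdot dY-\frac12|g|^2)=\sum_kI_k(g^{\otimes k})/k!$ for $g\in L^2([0,T];\R^m)$.
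\item The constants $c,C>0$ and all $o(\cdot)$ terms may depend on $K,T,m,v,\theta$. They never depend on $d$ or on the particular model.
\end{itemize}
Facts about Wiener chaos are taken from \cite{Jan}. In particular, hypercontractivity gives $\|\phi\|_{L^q}\le(q-1)^{n/2}\|\phi\|$ for $\phi\in\cP_n$ and $q\ge2$.

\subsection{Filtering Model}
Fix $K>0$. A \emph{model} consists of \eqref{eq:Y}, with an adapted drift $|H_t|\le K$, and of a reward $R_t=\psi_t(Y)Z_t$. Here $\psi$ is a known nonanticipative functional, $Z$ is hidden, and both have c\`adl\`ag paths. All models satisfy the following condition.

\begin{assume}\label{as:reward}
We have $|Z_t|\le K$, $\|Z_t-Z_s\|_2\le K|t-s|^{1/2}$ and $\|\sup_t|\psi_t|\|\le K$. Moreover, $\E|R_{\tau'}-R_\tau|\le K\sqrt\Delta$ for all $\Delta>0$ and all $\Fy$-stopping times $\tau\le\tau'\le(\tau+\Delta)\wedge T$.
\end{assume}

We study two classes of models.

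\begin{assume}[class $\cD_\theta$, $0\le\theta\le1$]
We have $H_t=h(t,X_t)$ and $Z_t=z(t,X_t)$, where $X$ solves \eqref{eq:X} with $X_0$ independent of $(U,W)$. The dimensions of $X$ and $W$ are arbitrary. The functions $b,\alpha,\sigma,h,z$ are bounded by $K$ and $K$-Lipschitz. The sensor $h$ is $C^{1,2}$, and $D_x^2h$ has operator norm at most $K$. Finally,
\begin{equation}\label{eq:corr}
\alpha\alpha^\top\le\theta^2(\alpha\alpha^\top+\sigma\sigma^\top).
\end{equation}
\end{assume}

\begin{assume}[class $\cI_v$, $v>0$]
The processes $H$ and $Z$ are adapted to a filtration $(\cG_t)$ independent of $U$. In this filtration $dH_t=b_t\,dt+dM_t$, where $|b_t|\le K$ and $M$ is a continuous martingale with $d\langle M\rangle_t=\Sigma_t\,dt$ and $\Sigma_t\le v^2\mathrm{Id}$.
\end{assume}

By It\^o's formula, $\cD_0\subset\cI_v$ with $v=K^2$, once the constant in $\cI_v$ is raised to $K+K^2+K^3$.

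For a square-integrable variable $Z$, define $\Phi(Z)$ by
\[
\E[Z\phi(Y)]=\tE[\Phi(Z)\phi]\qquad\text{for all bounded }\phi.
\]
Then $\rho_t(Z)=\tE[\Phi(Z)|\Fy_t]$ is the unnormalized filter, and $\E[Z|\Fy_t]=\rho_t(Z)/\rho_t(1)$. In the class $\cI_v$ the Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
\Phi(Z)=\E[Z\,\cE(H)],\qquad Z\in L^2(\cG_T),
\end{equation}
where the expectation is over the signal only. The number $r(\kappa)$ in \eqref{eq:width} is the least dimension of a subspace $\cH\subset L^2(\Fy_T,\tP)$ such that
\begin{equation}\label{eq:approx}
\dist(\Phi(Z),\cH)\le\kappa\|Z\|_2\quad\text{for every model in $\cI_v$ and every }Z\in L^2(\cG_T).
\end{equation}

\subsection{Minimax Regret}
A \emph{procedure} receives $\psi$ and $N$ independent copies $(Y^i,Z^i)$ of the paths $(Y,Z)$ on $[0,T]$. It may randomize, and it returns an $\Fy$-stopping time $\hat\tau\le T$ to be used on a fresh path. For a class $\mathcal C$ of models let
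\[
\cR_N(\mathcal C)=\inf_{\text{procedures}}\ \sup_{\mathcal C}\ \bigl(V-\E J(\hat\tau)\bigr).
\]

\section{New Algorithm}\label{sec:algo}

\subsection{Basis Functions}\label{sec:basis}
For correlated noise we use the space $\cH_{M,n}$ of polynomials of degree at most $n$ in the increments of $Y$ over $M$ equal time steps. Its dimension is $\binom{mM+n}{n}$.

For independent noise we use a much smaller space. Given a small $\kappa>0$, set
\begin{equation}\label{eq:param}
\ell=\lceil\log(1/\kappa)\rceil,\qquad n=\lceil3\ell/\log\ell\rceil,\qquad\varepsilon=\sqrt{c_*/\ell},\qquad\delta=T/\lceil\varepsilon^{-7/5}\rceil,
\end{equation}
and cut $[0,T]$ into blocks of length $\delta$. On the block $[0,\delta]$ take the orthonormal basis $f_i(t)=\sqrt{2/\delta}\cos((i-\frac12)\pi t/\delta)$, $i\ge1$. The primitives $g_i(t)=\int_0^tf_i$ have norm $|g_i|=\delta/((i-\frac12)\pi)$. We call the following kernels \emph{letters}:
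\begin{equation}\label{eq:letters}
\delta^{-1/6}1_{[0,\delta]}(t)\,\ee_a,\qquad(v^2+\sqrt\varepsilon)^{1/2}g_i(t)\,\ee_a,\qquad g_i(t\wedge t')\,\ee_a\otimes\ee_{a'},
\end{equation}
where $i\ge1$ and $a,a'\le m$. The first two kinds have degree one and the third has degree two. A \emph{word} $w$ is a finite sequence of letters, possibly empty. Write $l(w)$ for its length, $\deg w$ for its total degree, and $I(w)$ for the multiple integral of the tensor product of its letters. With $\gamma=K^2/\sqrt\varepsilon+mv^4/4$, define the positive operator
\begin{equation}\label{eq:Gamma}
\Gamma_0\phi=e^{\gamma\delta+K^2\delta^{1/3}}\sum_{\deg w\le n}\frac{\langle\phi,I(w)\rangle}{l(w)!}\,I(w).
\end{equation}
Wiener space is the tensor product of the Wiener spaces of the blocks, so we may set $\Gamma=P_n\Gamma_0^{\otimes T/\delta}P_n$. Let $\cH_\kappa\subset\cP_n$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\kappa^2/4$. This space depends only on $\kappa,K,T,m,v$.

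\subsection{Overall Algorithm}
\begin{itemize}
\item Choose one of the spaces above, with a $\tP$-orthonormal basis $B_1,\dots,B_r$. Choose a time grid of step $\Dt$, where $T/\Dt$ is a power of two.
\item At each grid time compute
\[
\hat\Phi(Z_t)=\sum_{j=1}^r\Bigl(\frac1N\sum_{i=1}^NZ^i_tB_j(Y^i)\Bigr)B_j,\qquad\hat G_t=\psi_t\,\tE[\hat\Phi(Z_t)|\Fy_t].
\]
\item Form the Snell envelope $\hat V_T=\hat G_T$, $\hat V_t=\max(\hat G_t,\tE[\hat V_{t+\Dt}|\Fy_t])$.
\item Return the first grid time $\hat\tau$ at which $\hat V=\hat G$.
\end{itemize}
The third step involves only Gaussian integrals of known functions and uses no further data. We treat it as exact. A rule that is only $\epsilon$-optimal for $\hat G$ adds at most $\epsilon$ to the regret bounds.

\section{Error Analysis}\label{sec:errors}

The error comes from the time grid, from the projection, and from the sampling of the coefficients. Write $\err(Z)=\hat\Phi(Z)-\Phi(Z)$, which is linear in $Z$.

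\begin{lemma}\label{lem:regret}
With the maximum taken over the grid,
\[
V-\E J(\hat\tau)\le K\sqrt{\Dt}+2K\Bigl(\E\bigl\|\max_t|\err(Z_t)|\bigr\|^2\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
For a grid-valued stopping time, $J(\tau)=\sum_t\tE[1_{\{\tau=t\}}\psi_t\Phi(Z_t)]$. The same sum with $\hat\Phi$ equals $\tE\hat G_\tau$. By Cauchy--Schwarz the two differ by at most $K\|\max_t|\err(Z_t)|\|$, uniformly in $\tau$, and $\hat\tau$ maximizes the second. Rounding an arbitrary stopping time up to the grid costs at most $K\sqrt{\Dt}$.
\end{proof}

\begin{lemma}\label{lem:var}
If $\phi\in\cP_n$ and $\|\phi\|=1$, then $\E\phi(Y)^2\le e^{2K\sqrt{nT}}$. In the class $\cI_v$ this also holds conditionally on $\cG_T$.
\end{lemma}
\begin{proof}
The Girsanov density $\Lambda=\exp(\int H\cdot dY-\frac12\int|H_t|^2dt)$ has $L^q(\tP)$ norm at most $e^{(q-1)K^2T/2}$. H\"older's inequality with exponents $1+1/u$ and $1+u$, followed by hypercontractivity, gives $\tE[\Lambda\phi^2]\le e^{K^2T/(2u)}(1+2u)^n$. Take $u=K\sqrt{T/(4n)}$. For the conditional statement apply this to deterministic $H$.
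\end{proof}

\subsection{Independent Noise}
We first show that $\Gamma_0$ dominates every signal on one block. Shift time so that the block is $[0,\delta]$, and let $\cE(H)$ refer to that block only.

\begin{lemma}\label{lem:block}
For every model in $\cI_v$ and every $\phi\in\cP_n$ that depends only on the block,
\[
\E\bigl[\langle\phi,\cE(H)\rangle^2\,\big|\,\cG_0\bigr]\le\langle\phi,\Gamma_0\phi\rangle.
\]
\end{lemma}
\begin{proof}
The stopped path $H^t=H_{\cdot\wedge t}$ is a bounded semimartingale with values in $L^2([0,\delta];\R^m)$, because $H^t=H^0+\int_0^t1_{[u,\delta]}\,dH_u$. Let $F$ be a continuous polynomial on this Hilbert space. Write $\partial_t^a$ for the derivative in the direction $1_{[t,\delta]}\ee_a$, and $\partial_t^{(j)}F$ for the array of all derivatives $\partial_t^{a_1}\cdots\partial_t^{a_j}F$. By It\^o's formula \cite{Met}, the drift of $F(H^t)^2$ is
\[
2F\,b_t\cdot\partial_t^{(1)}F+\sum_{a,a'}\Sigma_t^{aa'}\bigl(\partial_t^aF\,\partial_t^{a'}F+F\,\partial_t^a\partial_t^{a'}F\bigr)
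\le\gamma F^2+(v^2+\sqrt\varepsilon)|\partial^{(1)}_tF|^2+|\partial_t^{(2)}F|^2 .
\]
Here we used $2xy\le x^2+y^2$ twice, and $|\Sigma_t|^2\le mv^4$. Hence $Q_t(F)=e^{-\gamma t}\E[F(H^t)^2|\cG_0]$ satisfies
\begin{equation}\label{eq:step}
Q_t(F)\le F(H^0)^2+\int_0^t\Bigl\{(v^2+\sqrt\varepsilon)\sum_aQ_u(\partial_u^aF)+\sum_{a,a'}Q_u(\partial_u^a\partial_u^{a'}F)\Bigr\}du.
\end{equation}
The path $H^0$ is a constant of modulus at most $K$. Taylor's formula and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:init}
F(H^0)^2\le e^{K^2\delta^{1/3}}\sum_{j\ge0}\frac{\delta^{-j/3}}{j!}\,|\partial_0^{(j)}F(0)|^2.
\end{equation}

Now take $F(g)=\langle\phi,\cE(g)\rangle$, a polynomial of degree at most $n$. Its derivative at $0$ in the directions $u_1,\dots,u_k$ is $\langle\phi,I_k(u_1\otimes\dots\otimes u_k)\rangle$. Iterate \eqref{eq:step} from $t=\delta$. The iteration ends, since each step lowers the degree. Then apply \eqref{eq:init} to every resulting term.

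Derivatives commute, so an integral over $l$ ordered times is $1/l!$ times the integral over $[0,\delta]^l$. Parseval's identity for the basis $(f_i)$ turns each time integral into a sum over $i$. Since
\[
\int_0^\delta f_i(u)1_{[u,\delta]}(t)\,du=g_i(t),\qquad\int_0^\delta f_i(u)1_{[u,\delta]}(t)1_{[u,\delta]}(t')\,du=g_i(t\wedge t'),
\]
these sums run over the letters of the second and third kind. The $j$ derivatives in \eqref{eq:init} supply letters of the first kind. There are $\binom{l+j}{j}$ ways to interleave them with the other $l$ letters, which turns the weight $1/(l!\,j!)$ into $1/(l+j)!$ per word. The result is the quadratic form of \eqref{eq:Gamma}.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $s=1+\varepsilon$. As $\kappa\to0$, we have $(\tr\Gamma_0^{s/2})^{T/\delta}\le\exp\{(c_*+o(1))/\varepsilon\}$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the sums of $|u|^s$ over the letters $u$ of degree one and two, respectively. We have $\sum_i(i-\frac12)^{-s}\le1/\varepsilon+C$, $\delta/\varepsilon\asymp\varepsilon^{2/5}$ and $\delta^{1/3}\asymp\varepsilon^{7/15}$. A letter of degree two has squared norm at most $2\delta|g_i|^2$. Therefore
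\[
x\le(1+o(1))\frac{mv\delta}{\pi\varepsilon},\qquad y\le C\delta^{3/2}/\varepsilon\le C\varepsilon^{11/10}.
\]
Since $n\le\varepsilon^{-2}$ for small $\kappa$, we also have $x+n^{s/2}y\to0$.

For positive operators and $0<p\le1$ one has $\tr(A+B)^p\le\tr A^p+\tr B^p$ \cite{McC}. Apply this to the rank-one terms of \eqref{eq:Gamma}. A word of length $l$ with $j$ letters of degree two has $(\deg w)!/l!\le\min(2l,n)^j$. Thus
\[
\tr\Gamma_0^{s/2}\le e^{\gamma\delta+K^2\delta^{1/3}}\sum_{l\ge0}\bigl(x+\min(2l,n)^{s/2}y\bigr)^l .
\]
For $l\ge2$ the summand is at most $(x+2ly)^2\,2^{2-l}$, so the sum is $1+x+O(y+x^2)$. Each of $y$, $x^2$, $\gamma\delta$ and $\delta^{1/3}$ is $o(\delta/\varepsilon)$. Raising to the power $T/\delta$ gives the claim.
\end{proof}

These lemmas give our first main result.

\begin{thm}\label{thm:upper}
For small $\kappa$ the space $\cH_\kappa$ satisfies \eqref{eq:approx}, and its dimension is at most the right side of \eqref{eq:width}. Run the algorithm with this space, with $\kappa=N^{-1/3}\exp\{\frac23(\frac13c_*\log N)^{1/2}\}$, and with $\Dt\asymp1/N$. Then its regret over $\cI_v$ is at most the right side of \eqref{eq:sharp}. In particular, $\cR_N(\cD_0)\le N^{-1/3+o(1)}$.
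\end{thm}
\begin{proof}
\emph{Dimension.} By the min--max principle and Lemma \ref{lem:trace},
\[
\dim\cH_\kappa\le(\kappa/2)^{-s}(\tr\Gamma_0^{s/2})^{T/\delta}\le4\kappa^{-1}\exp\{\varepsilon\ell+(c_*+o(1))/\varepsilon\}.
\]
By \eqref{eq:param}, $\varepsilon\ell=c_*/\varepsilon=\sqrt{c_*\ell}$.

\emph{Approximation.} The vector $\cE(H)$ is a tensor product over the blocks. Let $\xi_j$ be its $j$th factor truncated at degree $n$, and let $A_j=\langle\cdot,\xi_j\rangle\xi_j$. Lemma \ref{lem:block} says that the conditional expectation of $A_j$, given the signal before block $j$, is at most $\Gamma_0$. Tensoring with a positive operator preserves order. Conditioning successively from the last block to the first therefore gives $\E\bigotimes_jA_j\le\Gamma_0^{\otimes T/\delta}$. Hence $\E\langle\phi,\cE(H)\rangle^2\le\langle\phi,\Gamma\phi\rangle$ for $\phi\in\cP_n$. By the choice of $n$ we also have
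\[
\|\cE(H)-P_n\cE(H)\|^2\le\sum_{k>n}(K^2T)^k/k!\le\kappa^2/4 .
\]
If $\phi$ is a unit vector orthogonal to $\cH_\kappa$, then $P_n\phi$ is also orthogonal to $\cH_\kappa$. The two bounds give $\|\langle\phi,\cE(H)\rangle\|_2\le\kappa$. By \eqref{eq:CM}, $|\langle\phi,\Phi(Z)\rangle|\le\kappa\|Z\|_2$, which is \eqref{eq:approx}.

\emph{Regret.} Add the squared bias and the variance, using the conditional form of Lemma \ref{lem:var}. For $Z\in L^2(\cG_T)$ this gives
\begin{equation}\label{eq:mse}
\E\|\err(Z)\|^2\le\epsilon_N^2\|Z\|_2^2,\qquad\epsilon_N^2=\kappa^2+N^{-1}e^{2K\sqrt{nT}}\dim\cH_\kappa .
\end{equation}
Since $n=o(\log N)$, the choice of $\kappa$ yields $\epsilon_N\le\kappa\,e^{o(\sqrt{\log N})}$.

We take the maximum over $t$ by the Rademacher--Menshov argument. For a grid time $t$, the difference $Z_t-Z_0$ is a sum of increments over dyadic intervals, at most one of each length. Hence
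\[
\max_t|\err(Z_t)|\le|\err(Z_0)|+\sum_{j=0}^{\log_2(T/\Dt)}\Bigl(\sum_{i=1}^{2^j}\err\bigl(Z_{iT/2^j}-Z_{(i-1)T/2^j}\bigr)^2\Bigr)^{1/2}.
\]
By \eqref{eq:mse} and Assumption \ref{as:reward}, each of these $O(\log N)$ terms has root mean square at most $C\epsilon_N$. Lemma \ref{lem:regret} now bounds the regret by $C\epsilon_N\log N$.
\end{proof}

\subsection{Correlated Noise}
Formula \eqref{eq:CM} is no longer available. What remains is that a fraction $1-\theta^2$ of the observation noise is independent of the signal.

\begin{lemma}\label{lem:corr}
In $\cD_\theta$, for all $t$, $M$ and $n\ge1$,
\[
\dist(\Phi(Z_t),\cH_{M,n})\le CM^{-1/2}+C\min(\theta^n,n^{-1/2}),\qquad 0<\theta\le1.
\]
\end{lemma}
\begin{proof}
Write $\Phi=\Phi(Z_t)$. Conditional expectation given the $M$ increments maps $\cP_n$ onto $\cH_{M,n}$. So it suffices to bound separately the distance from $\Phi$ to the functions of the increments, and the norm $\|\Phi-P_n\Phi\|$.

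Under $\tP$ the Wiener process $Y$ is independent of $(W,X_0)$, and $\Phi=\tE[z(t,X_t)\Lambda_T|\Fy_T]$, where
\[
dX=(b-\alpha h)\,dt+\alpha\,dY+\sigma\,dW,\qquad d\log\Lambda=h\cdot dY-\tfrac12|h|^2dt.
\]
This system has bounded Lipschitz coefficients. Its Euler scheme with $M$ steps has $L^4$ error at most $CM^{-1/2}$. The constant is dimension-free, because the proof uses only the Burkholder inequality in Hilbert space and Gronwall's lemma. Both $\Lambda$ and its Euler version $\Lambda'$ are stochastic exponentials with bounded integrands, so they are bounded in $L^4$. Also $|\Lambda-\Lambda'|\le(\Lambda+\Lambda')|\log\Lambda-\log\Lambda'|$. Evaluating $z$ at the last Euler point before $t$, we find that $\Phi$ is within $CM^{-1/2}$ of a function of the increments.

Next drive the same system by $Y^\vartheta=\vartheta Y+\sqrt{1-\vartheta^2}\,\bar Y$, where $\bar Y$ is an independent copy of $Y$. Each coordinate of $Y^\vartheta-Y$ has quadratic variation $2(1-\vartheta)t$. The same estimates give $\tE|\Phi(Y)-\Phi(Y^\vartheta)|^2\le C(1-\vartheta)$. In terms of the chaos components $\Phi_k$, the left side equals $2\sum_k(1-\vartheta^k)\|\Phi_k\|^2$. Taking $\vartheta=1-1/n$ gives $\|\Phi-P_n\Phi\|^2\le C/n$.

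Finally let $\theta<1$. By \eqref{eq:corr}, the matrix $\sigma'=(\sigma\sigma^\top-(\theta^{-2}-1)\alpha\alpha^\top)^{1/2}$ is well defined, bounded and continuous. Take a weak solution, with the original initial law, of
\[
dX=b\,dt+\theta^{-1}\alpha\,dU'+\sigma'dW',\qquad dY'=\theta^{-1}h\,dt+dU'.
\]
Let $U''$ be a further independent Wiener process. Then $(X,\theta Y'+\sqrt{1-\theta^2}\,U'')$ solves the martingale problem of \eqref{eq:X}--\eqref{eq:Y}. That problem is well posed because the coefficients are Lipschitz \cite{SV}, so this pair has the law of $(X,Y)$. By Mehler's formula, $\Phi_k=\theta^k\Phi'_k$, where $\Phi'$ is defined as $\Phi$ is, with $Y'$ in place of $Y$. The drift of $Y'$ is bounded by $K/\theta$, so $\|\Phi'\|\le Ke^{K^2T/(2\theta^2)}$. Hence $\|\Phi-P_n\Phi\|\le C\theta^n$.
\end{proof}

\begin{thm}\label{thm:upcorr}
For large $N$, the algorithm with a suitable space $\cH_{M,n}$ shows that
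\[
\cR_N(\cD_\theta)\le\exp\bigl(-\tfrac13\sqrt{|\log\theta|\log N}\bigr)\quad(0<\theta<1),\qquad\cR_N(\cD_1)\le C(\log N)^{-1/4}.
\]
\end{thm}
\begin{proof}
Take $\Dt\asymp\epsilon^2$ and $M=\lceil\epsilon^{-4}\rceil$. Bound the squared maximum in Lemma \ref{lem:regret} by the sum of squares. By Lemmas \ref{lem:var} and \ref{lem:corr}, the regret is at most
\[
C\epsilon+C\epsilon^{-1}\Bigl(\min(\theta^n,n^{-1/2})+e^{K\sqrt{nT}}\sqrt{r/N}\Bigr),\qquad r=\tbinom{mM+n}{n}.
\]
For $\theta<1$ let $\log(1/\epsilon)=0.35\sqrt{|\log\theta|\log N}$ and $n=\lceil2\log\epsilon/\log\theta\rceil$. Then $\theta^n\le\epsilon^2$ and $r\le(mM+1)^n=N^{0.98+o(1)}$. For $\theta=1$ let $n=M=\epsilon^{-4}=\lfloor\log N/(2m+2)\rfloor$. Then $r\le2^{(m+1)M}\le\sqrt N$. In both cases the regret is at most $C\epsilon$.
\end{proof}

\begin{rem}
By the triangle inequality in Lemma \ref{lem:regret}, the upper bounds extend to rewards $R_t=\int\psi_t(u)Z_t(u)\,\mu(du)$ with $\int\|\sup_t|\psi_t(u)|\|\,\mu(du)\le C$. Here each $Z(u)$ must be recorded and satisfy the conditions on $Z$, and $R$ must satisfy the last condition of Assumption \ref{as:reward}. For $m=1$ this covers the rewards $g(t,X_t,Y_t)$ with $g\in C_b^2$ considered in \cite{Lud}: write $g(t,x,y)=g(t,x,0)+\int_0^y\partial_yg(t,x,u)\,du$.
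\end{rem}

\section{Worst-Case Examples}\label{sec:examples}

All lower bounds use one selling problem, whose reward is fully observed. Fix $0<t_0<t_1<t_2<T$ with $t_2-t_1=T-t_2$. Constants in this section may depend on these times. Let $\varsigma=-1$ on $[t_1,t_2]$ and $\varsigma=1$ elsewhere, and set
\[
R_t=c\Bigl(\ee_1\cdot Y_t+K\int_0^t\varsigma(u)\,du\Bigr).
\]
For small $c$, Assumption \ref{as:reward} holds with $Z$ constant. Fix also a smooth nonzero function $\chi\ge0$, supported in $[t_2,T]$ and small in $C^1$. In every example,
\begin{equation}\label{eq:shape}
H_t=\chi(t)F\,\ee_1\qquad\text{for }t\ge t_1,
\end{equation}
where $F$ is a hidden variable with $|F|\le1$. The controller must in effect bet on the sign of $F$.

\begin{lemma}\label{lem:two}
Under \eqref{eq:shape}, for every $\Fy$-stopping time $\tau\le T$ and every $E\in\Fy_{t_1}$,
\[
V-J(\tau)\ge c\bigl(\E[F1_E]-\E[F1_{\{\tau>t_2\}}]\bigr).
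\]
\end{lemma}
\begin{proof}
We have $J(\tau)=c\,\E\Psi_\tau$, where $\Psi_t=\int_0^t(\ee_1\cdot H_u+K\varsigma(u))\,du$. The process $\Psi$ is nondecreasing on $[0,t_1]$ and on $[t_2,T]$, and decreasing in between. Also $\Psi_T=\Psi_{t_1}+F\int\chi$. Hence $\Psi_\tau\le\Psi_{t_1}+1_{\{\tau>t_2\}}F\int\chi$. Equality holds for the rule that stops at $T$ on $E$ and at $t_1$ otherwise.
\end{proof}

We call $\E[F1_E]$ the \emph{informed gain}, since $E$ may depend on the model, and $\E[F1_{\{\hat\tau>t_2\}}]$ the \emph{learned gain}. The model will depend on a vector $\omega$ of independent uniform signs, and both gains will be averaged over $\omega$. The next estimate is standard.

\begin{lemma}\label{lem:info}
Suppose that, given $\omega$, the data are $N$ independent draws from a law $P_\omega$. Let $\hat\omega$ be the posterior mean of $\omega$. Then for any law $Q$,
\[
\E|\hat\omega|^2\le2N\,\E\,\mathrm{KL}(P_\omega\|Q).
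\]
\end{lemma}
\begin{proof}
By Pinsker's inequality, $\E\hat\omega_j^2$ is at most twice the mutual information between $\omega_j$ and the data. The signs are independent, so these informations sum to at most the information between $\omega$ and the data. The latter is at most $N\,\E\,\mathrm{KL}(P_\omega\|Q)$.
\end{proof}

\subsection{Diffusion Signals}
For an integer $q$, rescale a fixed small smooth bump by $1/q$ in both height and width. This gives functions $\beta_1,\dots,\beta_q$ with disjoint supports in $[0,t_1]$, uniformly small in $C^1$, and with common $L^2$ norm $\mu=cq^{-3/2}$. Put $y_j=\mu^{-1}\int\beta_j\,\ee_1\cdot dY$.

\begin{thm}\label{thm:lowdiff}
For large $N$ we have $\cR_N(\cD_0)\ge cN^{-1/3}$ and
\[
\cR_N(\cD_\theta)\ge\exp\bigl(-5\sqrt{|\log\theta|\log N}\bigr)\quad(0<\theta<1),\qquad\cR_N(\cD_1)\ge c(\log N)^{-25}.
\]
The first bound uses only a constant signal with two values. The other two use signals whose dimension is at most the reciprocal of the stated bound.
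\end{thm}
\begin{proof}
\emph{Case $\theta=0$.} Let $X_t\equiv F$ be a fair sign, let $g=\sum_j\omega_j\beta_j\ee_1$, and let $h(t,x)=\sin(\pi x/2)(g(t)+\chi(t)\ee_1)$. For $E\in\Fy_{t_2}$ the chaos expansion gives
\[
\E[F1_E|\omega]=\tfrac12\tE[1_E(\cE(g)-\cE(-g))]=\mu\,\tE[1_E\,\omega\cdot y]+O\bigl((\mu\sqrt q)^3\bigr).
\]
With $E=\{\omega\cdot y>0\}$, the main term of the informed gain is $\mu\sqrt{q/(2\pi)}$. Reveal $F$ in the training data, and apply Lemma \ref{lem:info} with $Q$ the law for $g=0$. This gives $\E|\hat\omega|^2\le Nq\mu^2$, so the main term of the learned gain is at most $\mu^2\sqrt{Nq}$. Choose the least $q$ with $\mu\sqrt N\le1/5$. By Lemma \ref{lem:two}, the average regret is at least $c\mu\sqrt q\asymp N^{-1/3}$.

\emph{Case $\theta>0$.} Let $q=d=kp$, where $k\to\infty$ and $p\ge k^4$. With $W$ scalar, set
\[
dX^j_t=\beta_j(t)\bigl(\theta\,\ee_1\cdot dU_t+\sqrt{1-\theta^2}\,dW_t\bigr),\qquad X_0=0.
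\]
Then \eqref{eq:corr} holds. The drift $H$ will vanish before $t_2$, so $X_{t_1}/\mu$ and $y$ are standard Gaussian vectors with coordinatewise correlation $\theta$. Split $x\in\R^d$ into $x^{(1)},\dots,x^{(k)}\in\R^p$.

Regard $\omega\in\{\pm1\}^{p^k}$ as a $k$-linear form on $\R^p$. Call it \emph{good} if it is bounded by $d$ on unit vectors. The supremum of the form is at most twice its maximum over a product of $1/(2k)$-nets, each of size at most $(5k)^p$. By Hoeffding's inequality, $\omega$ fails to be good with probability at most $2(5k)^de^{-d^2/8}=o(\theta^kp^{-k/2})$.

Fix a smooth nondecreasing function $\varphi$ with $\varphi(t)\ge t$, equal to a positive constant near $0$ and to $t$ for $t\ge\frac12$. Put $\nu(u)=u/\varphi(|u|)$ on $\R^p$. Then $|\nu|\le1$ and $|\nu(u)-u|\le\bigl||u|-1\bigr|$. The first two derivatives of $\nu$ have operator norms bounded independently of $p$. Define
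\[
f_\omega(x)=a\,\omega\Bigl[\nu\Bigl(\frac{x^{(1)}}{\mu\sqrt p}\Bigr),\dots,\nu\Bigl(\frac{x^{(k)}}{\mu\sqrt p}\Bigr)\Bigr],\qquad a=cd^{-5}.
\]
For good $\omega$, the function $f_\omega$ and its first two derivatives are bounded by $Cadk/\mu^2\le Cad^5$. So $h(t,x)=\chi(t)f_\omega(x)\ee_1$ gives a model in $\cD_\theta$, with $F=f_\omega(X_{t_1})$. For the other $\omega$ set $h=0$ and $F=0$. Since $|f_\omega|\le ap^{k/2}$ always, this exception changes the gains by $o(a\theta^k)$.

The conditional mean of $f_\omega(X_{t_1})$ given $\Fy_{t_2}$ is $\eta_\omega=a\,\omega[\bar\nu_1,\dots,\bar\nu_k]$, where $\bar\nu_i=\E[\nu(X^{(i)}_{t_1}/(\mu\sqrt p))|y^{(i)}]$. The $\bar\nu_i$ are independent, lie in the unit ball, and have rotation-invariant laws. Hence $\E\bar\nu_i\bar\nu_i^\top\le\mathrm{Id}/p$. A standard Gaussian vector $\xi\in\R^p$ has $\E\bigl||\xi|/\sqrt p-1\bigr|\le\sqrt{2/p}$. It follows that $\E|\bar\nu_i-\theta y^{(i)}/\sqrt p|\le\sqrt{2/p}$, and then that $\E|\bar\nu_i|\ge\theta-3/\sqrt p$.

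We use Khintchine's inequality in the sharp form $\E|\omega\cdot u|\ge|u|/\sqrt2$ \cite{Sza}. With $E=\{\eta_\omega>0\}$, it shows that the informed gain is at least $(2^{-3/2}-o(1))a\theta^k$.

For the learned gain, reveal $(U,W)$ up to time $t_2$ in the training data. Their law does not depend on $\omega$. The rest of $Y$ has relative entropy $\frac12F^2\int\chi^2\le1$ with respect to Wiener measure. By Lemma \ref{lem:info}, $\E|\hat\omega|^2\le2N$. So the learned gain is at most
\[
a\,\E\bigl|\hat\omega[\bar\nu_1,\dots,\bar\nu_k]\bigr|+o(a\theta^k)\le a\sqrt{2N/p^k}+o(a\theta^k).
\]
If $p^k\theta^{2k}\ge50N$, the average regret is therefore at least $c(kp)^{-5}\theta^k$.

For $\theta<1$ take $k=\lceil(5\log N/|\log\theta|)^{1/2}\rceil$ and $p=\lceil\theta^{-2}(50N)^{1/k}\rceil$. The bound becomes $\exp\{-(2\sqrt5+o(1))\sqrt{|\log\theta|\log N}\}$. For $\theta=1$ take $k=\lceil\log N\rceil$ and $p=k^4$.
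\end{proof}

\subsection{It\^o Signals}
We now hide $F$ in products of many Fourier coefficients of an $m$-dimensional Wiener process $W$. On $[0,t_0]$ write
\[
vW_t=\frac{t}{t_0}\,vW_{t_0}+\sum_{j}\lambda_j\xi_js_j(t).
\]
Here $j=(n,a)$ consists of a frequency $n\ge1$ and a coordinate $a\le m$, the $\xi_j$ are independent standard Gaussians independent of $W_{t_0}$, and
\[
\lambda_j=\frac{vt_0}{\pi n},\qquad s_j(t)=\sqrt{2/t_0}\,\sin(\pi nt/t_0)\,\ee_a .
\]
The standard Gaussian $y_j=(\lambda_j\xi_j+\int_0^{t_0}s_j\cdot dU)/(1+\lambda_j^2)^{1/2}$ has correlation $\varrho_j=\lambda_j/(1+\lambda_j^2)^{1/2}$ with $\xi_j$. For a finite set $S$ of indices write $\xi_S=\prod_{j\in S}\xi_j$, and similarly $y_S,\lambda_S,\varrho_S$.

Let $c_0=mvt_0/\pi$, $\ell=\lceil\log(1/\kappa)\rceil$ and $k=\lfloor\sqrt{c_0\ell}\rfloor$. Call a quantity \emph{negligible} if it is smaller than every power of $\kappa$ as $\kappa\to0$.

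\begin{lemma}\label{lem:count}
There is a family $\cS$ of $D=\kappa^{-1}e^{2k+o(k)}$ sets of $k$ indices, all with frequency above $\ell^7$, such that $\varrho_S\ge\kappa$ for $S\in\cS$. Outside an event of negligible probability, $\sum_\cS\xi_S^2$ and $\sum_\cS y_S^2$ both equal $(1+o(1))D$.
\end{lemma}
\begin{proof}
For $i\ge i_0=\lceil7\ell\log\ell\rceil$, let band $i$ consist of the indices with $e^{i/\ell}<n\le e^{(i+1)/\ell}$. Up to factors $1+O(1/\ell)$, this band has $(m/\ell)e^{i/\ell}$ elements, and on it $\varrho_j=(vt_0/\pi)e^{-i/\ell}$. Let $q$ be the largest integer with $(vt_0/\pi)^ke^{-q/\ell}\ge2\kappa$, so that $q\sim\ell^2$. To form a member of $\cS$, choose $k$ distinct bands whose numbers sum to $q$, and one index from each. Since $k=o(\ell)$, we have $\varrho_S=(2+o(1))\kappa$.

The number of choices of bands lies between $\binom{q'+k-1}{k-1}/k!$ and $\binom{q+k-1}{k-1}/k!$, where $q'=q-ki_0-\binom k2\sim q$. For the lower bound, add $i_0,i_0+1,\dots,i_0+k-1$ to a nondecreasing sequence of nonnegative integers with sum $q'$. This number is thus $q^k(k!)^{-2}e^{o(k)}$. Each choice yields $(1+o(1))(m/\ell)^ke^{q/\ell}$ sets. By Stirling's formula,
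\[
\kappa D=(c_0\ell)^k(k!)^{-2}e^{o(k)}=e^{2k+o(k)}.
\]

At most $q$ bands are used, and each has at least $\ell^5$ elements. By the chi-square tail bound, the averages of $\xi_j^2$ and of $y_j^2$ over every band lie within $1/\ell$ of one, except with probability $4qe^{-\ell^3/8}$. For each choice of bands, the sums of $\xi_S^2$ and $y_S^2$ factor over the bands. This proves the last claim.
\end{proof}

\begin{thm}\label{thm:lowito}
The regret $\cR_N(\cI_v)$ and the dimension $r(\kappa)$ are at least the right sides of \eqref{eq:sharp} and \eqref{eq:width}. Together with Theorem \ref{thm:upper}, this proves both formulas.
\end{thm}
\begin{proof}
\emph{The signal.} Let $K_0=K\min(1,t_1-t_0)$. On $[0,t_0]$ let $H$ be $vW$, stopped when its modulus reaches $K_0$. On $[t_0,t_1]$ let $H$ return linearly to zero. After $t_1$ use \eqref{eq:shape}, where $F$ is a sign drawn from $W$ and an independent uniform variable. This model belongs to $\cI_v$.

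Split $W=W^{\rm lo}+W^{\rm hi}$ on $[0,t_0]$, where $W^{\rm hi}$ collects the frequencies above $\ell^7$. Its variance is at most $C\ell^{-7}$ at each time, and $\E\sup|W^{\rm hi}|\to0$. By Gaussian concentration \cite{LT}, the event $\{\sup|vW^{\rm hi}|>K_0/4\}$ has negligible probability. Let $A=\{\sup|vW^{\rm lo}|\le K_0/2\}$. Then
\[
\PP(A)\ge\PP\bigl(\sup\nolimits_{[0,t_0]}|vW|\le K_0/4\bigr)-o(1)\ge p_0>0,
\]
and $A$ is independent of the $\xi_j$ and $y_j$ used in $\cS$. On $A$, up to a negligible event, the signal is never stopped. Then $Y$ agrees on $[0,t_0]$ with $Y^0=\int vW\,dt+U$.

Let $O$ consist of $W^{\rm lo}$, $1_{A^c}W^{\rm hi}$, $Y^0$ and the increments of $U$ after $t_0$. Up to a negligible event, $Y$ is a fixed function of $(O,F)$, and its restriction to $[0,t_2]$ is a fixed function of $O$. On $A$ we have $\E[\xi_S|O]=\varrho_Sy_S$.

\emph{The hidden sign.} Fix $\epsilon>0$ and let $\kappa=N^{-1/3}\exp\{(\frac23+\epsilon)(\frac13c_0\log N)^{1/2}\}$. Then $k\sim(\frac13c_0\log N)^{1/2}$, and Lemma \ref{lem:count} gives $D\ell^2\le N\kappa^2$ for large $N$. With $a=1/(10\sqrt N)$, put
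\[
f_\omega=a\sum_{S\in\cS}\omega_S\xi_S/\varrho_S,\qquad\eta_\omega(y)=a\sum_{S\in\cS}\omega_Sy_S .
\]
Draw $F$ so that its mean given $W$ is $1_Af_\omega$, truncated to $[-1,1]$. Outside a negligible event, the variance of $f_\omega$ given $\xi$ is at most $2a^2D/\kappa^2\le\ell^{-2}$. By Hoeffding's inequality in $\omega$, the probability that $|f_\omega|>1$ is negligible. Hypercontractivity gives $\E f_\omega^4\le9^k$, so the truncation is negligible in $L^2$. Therefore
\begin{equation}\label{eq:post}
\E[F|O,\omega]=1_A\eta_\omega(y)\quad\text{up to an error that is negligible in $L^2$}.
\end{equation}
Since $N\le\kappa^{-3}$, we may suppose at negligible cost that the training data are $N$ copies of $(O,F)$. We omit negligible terms in the next two steps.

\emph{The learned gain.} The law of $O$ does not depend on $\omega$. A sign with mean $u$ has relative entropy at most $u^2$ with respect to a fair sign. So \eqref{eq:post} and Lemma \ref{lem:info} give $\E|\hat\omega|^2\le4Na^2D=D/25$. The $y_S$ are orthonormal, and hence the learned gain is at most
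\[
\PP(A)\,\E|\eta_{\hat\omega}(y)|\le\tfrac15\PP(A)\,a\sqrt D .
\]

\emph{The informed gain.} The controller can compute $y'_j=(1+\lambda_j^2)^{-1/2}\int_0^{t_0}s_j\cdot dY$. On $A$ this equals $y_j+\vartheta_j$, where $\vartheta_j$ is a function of $W_{t_0}$ with $|\vartheta_j|\le C\ell^{-7}$. Given $W^{\rm lo}$, the mean square of $\eta_\omega(y+\vartheta)-\eta_\omega(y)$ is
\[
a^2\sum_{S\in\cS}\Bigl(\prod_{j\in S}(1+\vartheta_j^2)-1\Bigr)=o(a^2D).
\]
Take $E=\{\eta_\omega(y')>0\}$ and use $u1_{\{u'>0\}}\ge u^+-|u-u'|$. By Khintchine's inequality and Lemma \ref{lem:count}, the informed gain is at least $(2^{-3/2}-o(1))\PP(A)\,a\sqrt D$.

Since $2^{-3/2}>1/5$, Lemma \ref{lem:two} shows that the average regret is at least
\[
c\sqrt{D/N}=N^{-1/3}\exp\{(\tfrac23-\tfrac\epsilon2+o(1))k\}.
\]
Letting $\epsilon\downarrow0$ and $t_0\uparrow T$ gives the lower bound in \eqref{eq:sharp}.

\emph{The dimension.} Let $\kappa$ be small and let $F$ be a fair sign. For $u\in\R^\cS$ put $Z_u=1_A\sum u_S\xi_S$, so that $\|Z_u\|_2\le|u|$. If $\dim\cH<D$, there is a unit vector $u$ with $\Phi(Z_u)\perp\cH$. The function $\phi=\sum u_S\prod_{j\in S}\int_0^{t_0}s_j\cdot dY$ has $\|\phi\|=1$. All sets in $\cS$ have the same size, so conditioning on $W^{\rm lo}$ gives
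\[
\E[Z_u\phi(Y^0)]=\PP(A)\sum_Su_S^2\lambda_S\ge p_0\kappa .
\]
We have $\E Z_u^4\le9^k$ and $\E[1_A\phi(Y^0)^2]\le2^kD$, while Lemma \ref{lem:var} bounds $\E\phi(Y)^2$. By H\"older's inequality, replacing $Y^0$ by $Y$ has a negligible effect. Thus $\dist(\Phi(Z_u),\cH)=\|\Phi(Z_u)\|>p_0\kappa/2$. This shows that $r(p_0\kappa/2)\ge D$, and letting $t_0\uparrow T$ gives the lower bound in \eqref{eq:width}.
\end{proof}

\section{Signals with Jumps}\label{sec:jumps}

Define $\mathcal J_v$ in the same way as $\cI_v$, but allow $M$ to jump and read $\langle M\rangle$ as the predictable quadratic variation. Suppose that $X$ is a Markov chain independent of $U$, with bounded total jump rate, and that $h$ is bounded. Then $H=h(X)$ satisfies these conditions, with constants that do not depend on the state space.

\begin{thm}
For large $N$ we have $\cR_N(\mathcal J_v)\le N^{-1/3}\exp\{C(\log N)^{2/3}\}$. Consequently $\cR_N(\mathcal J_v)=N^{-1/3+o(1)}$.
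\end{thm}
\begin{proof}
We adapt Lemmas \ref{lem:block} and \ref{lem:trace}. Keep $\ell,n,\varepsilon$ as in \eqref{eq:param}, but take $\delta=T/n$. A jump $z$ of $H$ has $|z|\le2K$. It changes $F(H^t)$ by $z\cdot\partial_t^{(1)}F+\zeta$, where Taylor's formula and Cauchy--Schwarz give
\[
\zeta^2\le C|z|^4\sum_{j\ge2}|\partial_t^{(j)}F|^2/j! .
\]
The jumps contribute to the drift of $F(H^t)^2$ the integral of $(z\cdot\partial_t^{(1)}F+\zeta)^2+2F\zeta$ against the jump intensity. That intensity has second moment at most $mv^2$. So the whole drift is at most $C\sum_{j\ge0}|\partial_t^{(j)}F|^2/j!$.

The proof of Lemma \ref{lem:block} now applies with $\gamma=C$. The letters of the first kind are unchanged. The others are replaced by
\[
(C/j!)^{1/2}\,g_i(t_1\wedge\dots\wedge t_j)\,\ee_{a_1}\otimes\dots\otimes\ee_{a_j},\qquad j\ge1,
\]
whose squared norms are at most $Cj\delta^{j-1}|g_i|^2/j!$. In the proof of Lemma \ref{lem:trace}, use $(\deg w)!/l(w)!\le n^{\deg w-l(w)}$. This multiplies the squared norm of a letter of degree $j$ by $n^{j-1}$. Since $n\delta=T$, the $s$th powers of the weighted norms of all letters sum to at most
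\[
m\delta^{1/3}+\frac{C\delta}{\varepsilon}\sum_{j\ge1}m^j\bigl(jT^{j-1}/j!\bigr)^{s/2}\le C\delta^{1/3}.
\]
Summing the geometric series over word lengths gives $\tr\Gamma_0^{s/2}\le e^{C\delta^{1/3}}$. Hence $\dim\cH_\kappa\le\kappa^{-1}e^{C\ell^{2/3}}$. The rest of the proof of Theorem \ref{thm:upper} applies with $\kappa=N^{-1/3}$. The lower bound follows from $\cI_v\subset\mathcal J_v$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the classes studied here, the infinite dimension of the filter does not by itself make stopping hard to learn. With independent noise, $\epsilon^{-3+o(1)}$ paths and $\epsilon^{-1+o(1)}$ basis functions give regret $\epsilon$, and no procedure can use substantially fewer paths. The difficulty comes from noise that is shared between signal and observation.

Several questions remain. The constants in Theorems \ref{thm:upcorr} and \ref{thm:lowdiff} do not match. The lower bounds use time-dependent or path-dependent signals, and data that do not record $H$. Faster rates may be possible for smooth homogeneous models of fixed dimension, or with richer records. Finally, our bounds are asymptotic at a fixed horizon, and they do not address the cost of computing the basis or the Snell envelope of the fitted reward.

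\end{document}
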